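\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbr}{\mathbb{R}}

\title{A Direct Convergence Proof for Hamilton--Jacobi Q-Learning with Lipschitz Continuous Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Kim, Shin and Yang that Hamilton--Jacobi Q-learning converges to the optimal continuous-time Q-function. The original proof passes through viscosity solutions, half-relaxed limits and a comparison principle. We show that, after a change of time scale, the semi-discrete and continuous-time Q-functions are suprema over the same set of controls of integrals with the same discount. One application of Gr\"onwall's inequality then replaces all of the PDE theory. The complete proof takes about a page. Under the original assumptions, it gives convergence uniformly on the whole state-action space, with an explicit error bound. A scalar example shows that the order of this bound is optimal for every discount rate.
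\end{abstract}

\section{Introduction}\label{sec:intro}

Q-learning~\cite{Watkins1992} works with transitions observed at discrete times, whereas the physical systems to which it is applied usually evolve continuously. A convergence theorem for such systems must therefore control two errors, one due to finitely many updates and one due to sampling. Kim, Shin and Yang~\cite{KSY}, building on \cite{KY}, obtained such a theorem for deterministic systems with Lipschitz continuous controls. Their \emph{Hamilton--Jacobi (HJ) Q-learning} converges to a semi-discrete Q-function for a fixed sampling interval, and to the continuous-time Q-function as the interval shrinks \cite[Proposition~3, Theorem~2 and Corollary~1]{KSY}. Later, Cho and Kim~\cite{ChoKim} studied how the continuous-time Q-function depends on the Lipschitz bound.

The first error is handled by a standard contraction estimate, and the difficulty lies in the second. For this error, \cite{KSY} follows the PDE approach to discrete dynamic programming \cite{CD1983,CDI1984,Bardi1997}. The Q-function is first shown to be a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. The upper and lower half-relaxed limits of the semi-discrete Q-functions are then shown to be a subsolution and a supersolution. Finally, the three functions are identified as in \cite[Chapter~VI, Theorem~1.1]{Bardi1997}, which rests on a comparison principle for semicontinuous functions.

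Another classical approach compares trajectories and cost functionals; see \cite[Chapter~VI]{Bardi1997} and \cite{FF1994}. The works closest to ours in method are those of de Frutos and Novo~\cite{dFN} and, for finite horizons, Alla and Mayer~\cite{AM}. They sample a control on the time grid and use Gr\"onwall's inequality to analyze semi-Lagrangian schemes based on Euler's method. Their first-order bounds involve the regularity of the controls and assume that the discount rate exceeds a Lipschitz constant of the dynamics. In reinforcement learning, Tallec, Blier and Ollivier~\cite{Tallec} compare continuous trajectories with those obtained by holding the actions of a fixed policy.

In this work, we take the second approach and shorten it by an exact formula, Lemma~\ref{lem:rep}, which writes the semi-discrete Q-function with the admissible controls and the discount of the continuous-time problem. All that remains is to estimate the distance between two state-action pairs. We obtain the convergence theorem of \cite{KSY} for every discount rate, using only Gr\"onwall's inequality, dominated convergence and the usual contraction estimate.

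Section~\ref{sec:setup} sets up the control problem, and Section~\ref{sec:semi} presents the formula and the convergence theorem. Section~\ref{sec:rate} determines the worst-case order of the sampling error. The proofs are collected in Appendix~\ref{app:pf}, where \ref{app:semi}--\ref{app:main} form the entire proof of the convergence theorem. Appendix~\ref{app:vis}, which is not needed for that theorem, gives brief proofs of the HJB characterizations in \cite{KSY}.

\section{Q-Functions for Lipschitz Continuous Controls}\label{sec:setup}

We study the system
\begin{equation}\label{sys}
\dot x(t)=f(x(t),a(t)),\qquad x(0)=\bx,
\end{equation}
with state $x(t)\in\bbr^n$, action $a(t)\in\bbr^m$, reward $r:\bbr^n\times\bbr^m\to\bbr$ and discount rate $\gamma>0$. Given $L>0$, let $\mathcal{A}_{\ba}$ be the set of $L$-Lipschitz functions $a:[0,\infty)\to\bbr^m$ with $a(0)=\ba$. The continuous-time Q-function is
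\begin{equation}\label{Q}
Q(\bx,\ba):=\sup_{a\in\mathcal{A}_{\ba}}\int_0^\infty e^{-\gamma t}\,r(x(t),a(t))\dd t.
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm over $\bbr^n\times\bbr^m$. The hypothesis on the data is that of \cite{KSY}.

\begin{assumption}\label{ass}
For some constant $C>0$, both $f$ and $r$ are $C$-Lipschitz and bounded in norm by $C$.
\end{assumption}

In particular, \eqref{sys} has a unique global solution for each continuous or piecewise constant control. To keep track of rates, we fix any $\lambda>0$, for instance $\lambda=C$, such that
\begin{equation}\label{lambda}
|f(\bx,\ba)-f(\bx',\ba')|\le\lambda\big(|\bx-\bx'|+|\ba-\ba'|\big)
\end{equation}
for all arguments. We use Gr\"onwall's inequality in the following form: if a continuous function satisfies $D(s)\le c+\lambda\int_0^sD(s')\dd s'$ for all $s\ge0$, then $D(s)\le ce^{\lambda s}$.

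\section{Hamilton--Jacobi Q-Learning}\label{sec:semi}

\subsection{Semi-Discrete Q-Functions and Uniform Consistency}

Throughout, the sampling interval satisfies $0<h<1/\gamma$. Let $\xi(\bx,\ba;h)$ be the state of \eqref{sys} at time $h$ under the constant action $\ba$, and let $\mathcal{B}$ be the set of sequences $b=\{b_k\}_{k\ge0}$ in $\bbr^m$ with $|b_k|\le L$. Each $b\in\mathcal{B}$ generates a sequence
\[
(x_0,a_0)=(\bx,\ba),\qquad x_{k+1}=\xi(x_k,a_k;h),\qquad a_{k+1}=a_k+hb_k.
\]
The semi-discrete Q-functions of \cite{KSY} are
\begin{equation}\label{Qh}
Q^{h,b}(\bx,\ba):=h\sum_{k=0}^\infty(1-\gamma h)^k\,r(x_k,a_k),\qquad
Q^{h,\star}:=\sup_{b\in\mathcal{B}}Q^{h,b},
\end{equation}
and the associated Bellman operator acts on bounded functions by
\[
(\mathcal{T}^hU)(\bx,\ba):=hr(\bx,\ba)+(1-\gamma h)\sup_{|\bb|\le L}U(\xi(\bx,\ba;h),\ba+h\bb).
\]

\begin{proposition}\label{prop:semi}
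Under Assumption~\ref{ass}, $\|Q^{h,\star}\|_\infty\le C/\gamma$, and $Q^{h,\star}$ is the only bounded solution of the semi-discrete HJB equation $U=\mathcal{T}^hU$.
\end{proposition}

Definitions \eqref{Q} and \eqref{Qh} differ in their controls and in their discounts. Both differences can be removed without any error. The admissible sequences $\{a_k\}$ are exactly the samples of admissible controls. The weights $h(1-\gamma h)^k$ are exactly the integrals of $e^{-\gamma t}$ over the cells of a grid whose step is slightly larger than $h$.

\begin{lemma}\label{lem:rep}
Let Assumption~\ref{ass} hold, and define $\tau>0$ by $e^{-\gamma\tau}=1-\gamma h$. Then
\begin{equation}\label{rep}
Q^{h,\star}(\bx,\ba)=\sup_{a\in\mathcal{A}_{\ba}}\int_0^\infty e^{-\gamma t}\,
r\big(x_{\lfloor t/\tau\rfloor},a_{\lfloor t/\tau\rfloor}\big)\dd t,
\end{equation}
where $a_k=a(kh)$, $x_0=\bx$ and $x_{k+1}=\xi(x_k,a_k;h)$.
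\end{lemma}

Now \eqref{Q} and \eqref{rep} differ only in the point at which $r$ is evaluated. We show that the two points are within $hg(t)$ of each other, where
\[
g(t):=(C+L)(1+\gamma t)+Le^{\lambda t}
\]
depends neither on the control nor on the initial pair. This gives the following bound.

\begin{proposition}\label{prop:cons}
Under Assumption~\ref{ass},
\[
\|Q^{h,\star}-Q\|_\infty\le\omega(h):=C\int_0^\infty e^{-\gamma t}\min\{2,hg(t)\}\dd t,
\]
and $\omega(h)\to0$ as $h\to0$.
\end{proposition}

\subsection{Convergence Properties}

Given learning rates $\alpha_k\in[0,1]$, HJ Q-learning is the synchronous update
\begin{equation}\label{update}
Q^h_{k+1}:=(1-\alpha_k)Q^h_k+\alpha_k\mathcal{T}^hQ^h_k,
\end{equation}
started from a bounded function $Q^h_0$. Set $S_k:=\sum_{j=0}^{k-1}\alpha_j$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $0<h<1/\gamma$ and $k\ge0$,
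\begin{align}
\|Q^h_k-Q^{h,\star}\|_\infty&\le e^{-\gamma hS_k}\big(\|Q^h_0\|_\infty+C/\gamma\big),\label{main1}\\
\|Q^h_k-Q\|_\infty&\le e^{-\gamma hS_k}\big(\|Q^h_0\|_\infty+C/\gamma\big)+\omega(h).\label{main2}
\end{align}
In particular, if $\sum_{k}\alpha_k=\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] For each fixed $h$, $\|Q^h_k-Q^{h,\star}\|_\infty\to0$ as $k\to\infty$.
\item[(ii)] There are integers $k_h$ with $hS_{k_h}\to\infty$ as $h\to0$. For any such integers, and any initial functions bounded uniformly in $h$,\footnote{This condition is implicit in \cite[Corollary~1]{KSY}, whose proof treats the initial error as bounded when $h\to0$. It cannot be omitted: if $r\equiv0$, $\alpha_k\equiv1$ and $Q^h_0\equiv(1-\gamma h)^{-k_h}$, then $Q^h_{k_h}\equiv1$ while $Q\equiv0$.}
\[
\lim_{h\to0}\,\sup_{k\ge k_h}\|Q^h_k-Q\|_\infty=0.
\]
\end{enumerate}
\end{theorem}

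Part (i) is Theorem~2 of \cite{KSY}, and part (ii) is its Corollary~1 with the whole space in place of compact sets. In the same way, Propositions~\ref{prop:semi} and~\ref{prop:cons} contain Propositions~2 and~3 of \cite{KSY}.

\subsection{Discussion}

We compare the argument with the two existing approaches.

{\bf The PDE approach.}
Proposition~\ref{prop:semi} and \eqref{main1} are the textbook contraction argument, which \cite{KSY} also uses. The saving is in the limit $h\to0$. We need no continuous-time dynamic programming principle, test functions, half-relaxed limits or comparison principle. Nor do we need the continuity of $Q$, the existence of an optimal control, or any compactness.

{\bf Comparison of cost functionals.}
In an analysis such as \cite{AM}, the error is split into several terms. One measures the oscillation of the control on a time step. Another measures the difference between $e^{-\gamma t}$ and $(1-\gamma h)^{\lfloor t/h\rfloor}$ and requires a separate estimate. Here the oscillation is at most $Lh$ for every admissible control, and \eqref{rep} has no discount error. The identity behind the latter is the familiar fact that the integer part of an exponential random variable is geometric. Finally, keeping the trivial bound $2C$ inside the integral that defines $\omega(h)$ makes any relation between $\gamma$ and $\lambda$ unnecessary.

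\section{Convergence Rates}\label{sec:rate}

The short argument also gives the correct worst-case order. Define
\[
\rho(h):=
\begin{cases}
h&\text{if }\gamma>\lambda,\\
h\log(1/h)&\text{if }\gamma=\lambda,\\
h^{\gamma/\lambda}&\text{if }\gamma<\lambda.
\end{cases}
\]
The division into these three regimes is familiar in discounted control; see \cite{CDI1984} and, for monotone controls, \cite{PAP}.

\begin{proposition}\label{prop:rate}
Under Assumption~\ref{ass}, $\omega(h)=O(\rho(h))$ as $h\to0$. Conversely, for any $\gamma,\lambda>0$, there is a problem with $n=m=L=1$, satisfying Assumption~\ref{ass} and \eqref{lambda}, for which
\[
Q(0,0)-Q^{h,\star}(0,0)\ge c\rho(h)
\]
with some $c>0$ and all sufficiently small $h$.
\end{proposition}

\section{Conclusions}

We have proved the convergence of HJ Q-learning by writing the semi-discrete and continuous-time Q-functions in a common form. The proof uses no PDE theory, and it yields a global bound whose order in the sampling interval cannot be improved under the standing assumption. As in \cite{KSY}, the guarantee concerns the exact synchronous update and does not cover its approximation by neural networks.

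\appendix

\section{Proofs}\label{app:pf}

We twice use the inequality $|\sup F-\sup G|\le\sup|F-G|$ for bounded functions on a common set.

\subsection{Proposition~\ref{prop:semi}}\label{app:semi}

\begin{proof}
The bound follows from $h\sum_k(1-\gamma h)^k=1/\gamma$. Separating the first term in \eqref{Qh} gives
\[
Q^{h,b}(\bx,\ba)=hr(\bx,\ba)+(1-\gamma h)\,Q^{h,(b_1,b_2,\dots)}(\xi(\bx,\ba;h),\ba+hb_0).
\]
Taking the supremum over $(b_1,b_2,\dots)$ and then over $b_0$, we get $Q^{h,\star}=\mathcal{T}^hQ^{h,\star}$. For bounded $U$, the inequality for suprema now gives
\begin{equation}\label{contr}
\|\mathcal{T}^hU-Q^{h,\star}\|_\infty\le(1-\gamma h)\|U-Q^{h,\star}\|_\infty,
\end{equation}
so there is no other bounded fixed point.
\end{proof}

\subsection{Lemma~\ref{lem:rep}}

\begin{proof}
For $a\in\mathcal{A}_{\ba}$, the sequence $b_k=(a((k+1)h)-a(kh))/h$ lies in $\mathcal{B}$ and generates $a_k=a(kh)$. Every $b\in\mathcal{B}$ arises in this way, from the piecewise linear control with slopes $b_k$. Thus the supremum in \eqref{Qh} may be taken over $\mathcal{A}_{\ba}$. The sum in \eqref{Qh} equals the integral in \eqref{rep} because
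\begin{equation}\label{weights}
\int_{k\tau}^{(k+1)\tau}e^{-\gamma t}\dd t=e^{-\gamma k\tau}\,\frac{1-e^{-\gamma\tau}}{\gamma}=h(1-\gamma h)^k
\end{equation}
for every $k\ge0$.
\end{proof}

\subsection{Proposition~\ref{prop:cons}}\label{app:cons}

\begin{proof}
Fix $(\bx,\ba)$, $a\in\mathcal{A}_{\ba}$ and $t\ge0$, and put $k=\lfloor t/\tau\rfloor$. By \eqref{weights}, $h=\int_0^\tau e^{-\gamma s}\dd s$, so $(1-\gamma h)\tau\le h\le\tau$. Hence $kh\le t$ and $(k+1)h\ge(1-\gamma h)t$, that is,
\begin{equation}\label{clock}
0\le t-kh\le h(1+\gamma t).
\end{equation}

Let $y$ solve \eqref{sys} under the held control $s\mapsto a(h\lfloor s/h\rfloor)$, so that $y(kh)=x_k$. The held control stays within $Lh$ of $a$. By \eqref{lambda}, the function $D(s):=|x(s)-y(s)|+Lh$ therefore satisfies $D(s)\le Lh+\lambda\int_0^sD(s')\dd s'$, and Gr\"onwall's inequality gives $D(s)\le Lhe^{\lambda s}$. Since $x$ is $C$-Lipschitz and $a$ is $L$-Lipschitz, \eqref{clock} yields
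\[
|x(t)-x_k|+|a(t)-a_k|\le(C+L)(t-kh)+|x(kh)-y(kh)|\le hg(t).
\]

Consequently, the rewards in \eqref{Q} and \eqref{rep} differ at time $t$ by at most $C\min\{2,hg(t)\}$. The two integrals then differ by at most $\omega(h)$ for every $a\in\mathcal{A}_{\ba}$, and so do their suprema. Finally, $\omega(h)\to0$ by dominated convergence, with majorant $2Ce^{-\gamma t}$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $E_k:=\|Q^h_k-Q^{h,\star}\|_\infty$. By \eqref{update} and \eqref{contr},
\[
E_{k+1}\le(1-\alpha_k)E_k+\alpha_k(1-\gamma h)E_k\le e^{-\gamma h\alpha_k}E_k.
\]
As $E_0\le\|Q^h_0\|_\infty+C/\gamma$, this proves \eqref{main1}, and Proposition~\ref{prop:cons} gives \eqref{main2}. If $S_k\to\infty$, we can choose $k_h$ with $S_{k_h}\ge h^{-2}$. The limits in (i) and (ii) follow from \eqref{main1} and \eqref{main2}, since $S_k$ is nondecreasing.
\end{proof}

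\subsection{Proposition~\ref{prop:rate}}

\begin{proof}
Let $h\le1/2$ and $T:=\lambda^{-1}\log(1/h)$. There is a constant $K$ with $g(t)\le Ke^{\lambda t}$ for all $t\ge0$. Splitting the integral at $T$, we obtain
\[
\omega(h)\le CKh\int_0^Te^{(\lambda-\gamma)t}\dd t+\frac{2C}{\gamma}h^{\gamma/\lambda}=O(\rho(h)).
\]

For the lower bound, let $\sigma(s):=\min\{1,\max\{0,s\}\}$ and
\[
f(\bx,\ba):=1+\lambda\sigma(\bx-\ba),\qquad r(\bx,\ba):=-\sigma(\bx-\ba).
\]
Starting from $(0,0)$, the control $a(t)=t$ gives $x(t)=t$. Since $r\le0$, it follows that $Q(0,0)=0$.

A held action, in contrast, falls behind the state and cannot catch up. Take any $b\in\mathcal{B}$ and put $d_k:=x_k-a_k$. Since $f\ge1$, $a_{k+1}-a_k\le h$ and $\sigma$ is nondecreasing,
\[
d_0=0,\qquad d_{k+1}\ge d_k+\lambda\int_0^h\sigma(d_k+s)\dd s.
\]
Thus $d_k$ is nondecreasing, and $d_{k+1}+h/2\ge(1+\lambda h)(d_k+h/2)$ as long as $d_k\le1/2$. Therefore
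\[
d_k\ge\tfrac12\min\big\{1,\;h\big((1+\lambda h)^k-1\big)\big\}\qquad\text{for all }k\ge0.
\]
For $0\le t\le T$ and $k=\lfloor t/\tau\rfloor$, \eqref{clock} gives $k\log(1+\lambda h)=\lambda t+O(h(1+T))$. Hence $(1+\lambda h)^k=(1+o(1))e^{\lambda t}$ as $h\to0$, uniformly in these $t$. For small $h$ and $1/\lambda\le t\le T$, we deduce that $(1+\lambda h)^k-1\ge e^{\lambda t}/2$. As $he^{\lambda t}\le1$, this implies $\sigma(d_k)\ge he^{\lambda t}/4$, whatever $b$ is. By \eqref{rep},
\[
-Q^{h,\star}(0,0)\ge\frac h4\int_{1/\lambda}^Te^{(\lambda-\gamma)t}\dd t\ge c\rho(h)
\]
for all sufficiently small $h$.
\end{proof}

\section{Viscosity Solutions and Optimal Controls}\label{app:vis}

The HJB equation plays no role above, but it motivates the choice of actions in \cite{KSY}. For completeness, we prove the two results concerning it, Theorems~3 and~1 of \cite{KSY}. The methods are classical \cite{Crandall1983,Bardi1997}, and we claim no novelty for them. In particular, the penalty used for uniqueness is borrowed from the usual proof of H\"older estimates by doubling of variables.

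Write $\bz=(\bx,\ba)$, $p=(p_1,p_2)$ and
\[
H(\bz,p):=r(\bz)+p_1\cdot f(\bz)+L|p_2|.
\]
A continuous function $u$ is a \emph{viscosity solution} of $\gamma u=H(\bz,\nabla u)$ if, for every $\phi\in C^1$, we have $\gamma u\le H(\bz,\nabla\phi)$ at local maxima of $u-\phi$ and the reverse inequality at local minima. The superdifferential $D^+u(\bz)$ is the set of $p$ with $u(\bw)-u(\bz)\le p\cdot(\bw-\bz)+o(|\bw-\bz|)$, and $D^-u(\bz)$ is defined by the reverse inequality.

\begin{proposition}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item[(i)] $Q$ is the only bounded viscosity solution of $\gamma u=H(\bz,\nabla u)$.\footnote{Some growth restriction is necessary: for $m=1$, $f\equiv0$ and $r\equiv0$, both $0$ and $e^{\gamma\ba/L}$ are solutions.}
\item[(ii)] Let $a\in\mathcal{A}_{\ba}$, and suppose that $Q$ is Lipschitz near each point of the trajectory $z=(x,a)$. If for a.e.\ $s$ some $p\in D^+Q(z(s))$ satisfies $p_2\cdot\dot a(s)=L|p_2|$, then $a$ attains the supremum in \eqref{Q}.\footnote{In \cite[Theorem~1]{KSY}, whose Lipschitz hypothesis we read as holding along the whole trajectory, such a $p$ exists because $D^+Q$ is assumed to equal the Clarke gradient, which is nonempty.} If also $\ba$ maximizes $Q(\bx,\cdot)$, then $a$ is optimal among all $L$-Lipschitz controls.
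\end{enumerate}
\end{proposition}

\begin{proof}
(i) Clearly $|Q|\le C/\gamma$. Given two initial pairs with $|\bx-\bx'|+|\ba-\ba'|=\eta$, match their controls by the translation $a\mapsto a+\ba'-\ba$. Gr\"onwall's inequality, used as in Appendix~\ref{app:cons}, bounds the difference of their values by $C\int_0^\infty e^{-\gamma t}\min\{2,\eta e^{\lambda t}\}\dd t$. Hence $Q$ is continuous.

Admissible controls can be cut and joined at time $t$. Maximizing over the tail first gives
\[
Q(\bz)=\sup_{a\in\mathcal{A}_{\ba}}\Big\{\int_0^te^{-\gamma s}r(z(s))\dd s+e^{-\gamma t}Q(z(t))\Big\}.
\]
Uniformly in $a$, the integral is $tr(\bz)+O(t^2)$ and $z(t)=\bz+t(f(\bz),\bb)+O(t^2)$, where $\bb=(a(t)-\ba)/t$ ranges over the whole ball $|\bb|\le L$. Thus, as $t\to0$,
\begin{align*}
\sup_a\,[Q(z(t))-Q(\bz)]&=t\,[\gamma Q(\bz)-r(\bz)]+O(t^2),\\
\sup_a\;p\cdot(z(t)-\bz)&=t\,[H(\bz,p)-r(\bz)]+O(t^2).
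\end{align*}
If $p\in D^+Q(\bz)$, the first supremum is at most the second plus $o(t)$, so
\begin{equation}\label{sub}
\gamma Q(\bz)\le H(\bz,p).
\end{equation}
If $p\in D^-Q(\bz)$, both inequalities are reversed. At a local maximum or minimum of $Q-\phi$, the gradient $\nabla\phi$ lies in $D^+Q$ or $D^-Q$, respectively. Hence $Q$ is a viscosity solution.

Now let $u$ and $v$ be bounded viscosity solutions. Choose $\theta\in(0,1]$ with $C\theta<\gamma$, and put $K:=2C/(\gamma-C\theta)$. For $\delta>0$, let $R(\bz,\bw):=(|\bz-\bw|^2+\delta^2)^{\theta/2}$. The function
\[
\Phi(\bz,\bw):=u(\bz)-v(\bw)-KR(\bz,\bw)-\delta\sqrt{1+|\bz|^2}
\]
tends to $-\infty$ at infinity, so it has a maximum point $(\bz,\bw)$. At this point set $p:=K\nabla_{\bz}R=-K\nabla_{\bw}R$. Testing $u$ at $\bz$ and $v$ at $\bw$ gives $\gamma u(\bz)\le H(\bz,p)+(C+L)\delta$ and $\gamma v(\bw)\ge H(\bw,p)$. Since $|r(\bz)-r(\bw)|\le C\min\{2,|\bz-\bw|\}\le2CR$ and $|p|\,|\bz-\bw|\le\theta KR$, subtraction yields
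\[
\gamma\,(u(\bz)-v(\bw))\le(2C+C\theta K)R+(C+L)\delta=\gamma KR+(C+L)\delta.
\]
Therefore $\Phi\le(C+L)\delta/\gamma$ everywhere. Evaluating $\Phi$ at any fixed point of the diagonal and letting $\delta\to0$, we get $u\le v$. By symmetry, $u=v$.

(ii) The function $q:=Q\circ z$ is locally Lipschitz. For a.e.\ $s$, both $q$ and $z$ are differentiable and a vector $p$ as in the statement exists. Then $q(s+\eta)-q(s)\le\eta\,p\cdot\dot z(s)+o(|\eta|)$ for $\eta$ of either sign. With \eqref{sub}, this gives
\[
\dot q=p\cdot\dot z=H(z,p)-r(z)\ge\gamma q-r(z).
\]
Multiplying by $e^{-\gamma s}$ and integrating, we obtain $\int_0^\infty e^{-\gamma s}r(z(s))\dd s\ge Q(\bx,\ba)$. The last assertion holds because $\sup_{\ba'}Q(\bx,\ba')$ is the optimal value over all $L$-Lipschitz controls.
\end{proof}

\end{document}
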